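\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\tr}{^{\top}}
\newcommand{\apl}{\preceq_{\mathrm{apl}}}
\newcommand{\ordG}{\preceq_{\mathcal{G}_\alpha}}
\newcommand{\gxi}{g_{\xi,\alpha}}
\newcommand{\Fb}{\overline{F}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A direct proof of the spectral criterion for ordering non-degenerate extreme portfolio losses}
\author{Claude}
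\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mainik and R\"uschendorf characterized the asymptotic portfolio loss order by an ordering of canonical spectral measures, for regularly varying vectors with a common tail index and equivalent marginal tails. A short proof is given that starts from the definitions: in suitable coordinates a half-space is the region under the graph of the test function, so its measure is the integral to be compared. Necessity of the spectral ordering needs no further assumption. Sufficiency needs that no portfolio of the dominating vector has an asymptotically negligible tail. This is automatic for non-negative losses. It is missing from the original statement, which is shown to fail for every dominating vector that violates it. The best and worst case bounds for non-negative losses and the criteria of convex order type also receive short proofs.
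\end{abstract}

\section{Introduction}\label{sec:1}

This note is concerned with the comparison of two heavy-tailed risk models by the tails of all their portfolio losses. The corresponding order relation, $\apl$, is due to \citet{MR:order}. Their main result, Theorem~3.6, deals with multivariate regularly varying vectors $X$ and $Y$ that have the same tail index $\alpha$ and balanced, suitably ordered marginal tails. It reduces $X\apl Y$ to the inequalities $\Psi_X^*\gxi\le\Psi_Y^*\gxi$, where $\Psi^*$ is the canonical spectral measure and $\gxi$ is an explicit test function attached to the portfolio $\xi$.

The original proof, which is the only one known to me, passes through the extreme risk index of \citet{MR:index}. Portfolio tails are first normalized by the tail of $\|X\|_1$, and the representation of the limit by the exponent measure is taken from earlier work. The limit is then converted into a weighted integral against $\Psi^*$ (Proposition~3.2 there), the weights are removed (Proposition~3.3(a)), and the tail of the norm is cancelled again.

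The proof below uses neither the extreme risk index nor the regular variation of the norm. If the radius $r$ is replaced by $u=1/r$, the exponent measure becomes $\dm u\otimes\Psi^*$, and the half-space $\{\xi\tr x>1\}$ becomes the region under the graph of a multiple of $\gxi$. Its measure can therefore be read off. The only limit theorem for measures that is needed is the portmanteau theorem.

The resulting limit formula and the final comparison of two such limits are those of Mainik and R\"uschendorf; it is the way to the formula that is shortened. The tools are classical. The coordinate $u$ is the one used in the spectral representation of \citet{deHaan}. Passing from a norming sequence to a continuous threshold by monotonicity is a standard device \citep[cf.][Section~VIII.8]{Feller}, and so is the use of homogeneity to obtain continuity sets \citep[cf.][]{BDM,BNP}. Later accounts of $\apl$ are \citet{MR:journal} and \citet[Chapter~14]{Rue}. For related comparisons, see \citet{CS} on orthant orders of exponent measures and \citet{Chen} on Archimedean models without equivalent margins.

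One correction to the statement is necessary. The original proof divides by $\Psi_Y^*\gxi$, which can vanish when gains offset losses, and in that case the sufficiency assertion is false. Here it is proved for every portfolio with $\Psi_Y^*\gxi>0$. This covers every $Y$ for which the original assertion, quantified over $X$, is true. The necessity assertion is proved as originally stated. Statement numbers and this correction refer to the arXiv version of October 2010; I have not compared the wording of the later accounts.

Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} contains the complete proof of the criterion (Theorem~\ref{thm:main}) and the best and worst case bounds. In Section~\ref{sec:4} the two criteria of convex order type, for $\alpha>1$ and for $\alpha<1$, are derived by a single argument. The counterexamples are given in Section~\ref{sec:5}.

\section{The asymptotic portfolio loss order}\label{sec:2}

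Let $X=(X^{(1)},\dots,X^{(d)})$ be a random vector in $\R^d$, with losses counted as positive. A portfolio is an element $\xi$ of $\Sigma^d:=\{\xi\in\R_+^d:\sum_i\xi_i=1\}$, and its loss is $\xi\tr X$.

\begin{definition}
The relation $X\apl Y$ means that
\begin{equation}\label{eq:apl}
\limsup_{t\to\infty}\frac{\Prob\{\xi\tr X>t\}}{\Prob\{\xi\tr Y\ge t\}}\le1
\qquad\text{for all }\xi\in\Sigma^d,
\end{equation}
where $0/0:=1$ and $p/0:=\infty$ for $p>0$. Random variables are covered by the case $d=1$.
\end{definition}

Write $\Fb_X(t):=\Prob\{|X^{(1)}|>t\}$. The vector $X$ has \emph{balanced tails} if
\[
\Prob\{|X^{(i)}|>t\}\sim\Fb_X(t),\qquad i=1,\dots,d,
\]
where $\sim$ means that the quotient tends to $1$ as $t\to\infty$.

\section{Multivariate regular variation: the spectral criterion}\label{sec:3}

We first recall the objects that occur in the criterion. The vector $X$ is \emph{multivariate regularly varying} with tail index $\alpha>0$ if, for some $a_n\to\infty$, the measures $n\Prob\{X/a_n\in\cdot\,\}$ converge vaguely on $[-\infty,\infty]^d\setminus\{0\}$ to a non-zero Radon measure $\nu$ that has no mass outside $\R^d$ and satisfies
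\begin{equation}\label{eq:scale}
\nu(cA)=c^{-\alpha}\nu(A),\qquad c>0.
\end{equation}
By the portmanteau theorem \citep[Proposition~3.12]{Resnick},
\begin{equation}\label{eq:port}
n\Prob\{X/a_n\in A\}\to\nu(A)<\infty
\end{equation}
for each Borel set $A\subset\R^d$ that is bounded away from $0$ and has $\nu(\partial A)=0$.

Put $v_i:=\nu\{|x_i|>1\}$. If all $v_i$ are positive, define $T:\R^d\to\R^d$ by
\[
T(x)_i:=\sgn(x_i)\,|v_ix_i|^{1/\alpha}.
\]
The measure $\nu^*(A):=\nu(T(A))$ is homogeneous of degree $-1$. In polar coordinates $x=rs$ with $\|s\|_1=1$ it therefore has the form $r^{-2}\dm r\otimes\Psi^*$, and this defines the \emph{canonical spectral measure} $\Psi^*=\Psi_X^*$. With $u=1/r\in(0,\infty)$, the definition reads:
\begin{equation}\label{eq:image}
\nu\text{ is the image of }\dm u\otimes\Psi^*\text{ under }(u,s)\mapsto T(s/u).
\end{equation}

\begin{definition}
For $\xi\in\R^d$ let
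\[
\gxi(s):=\Bigl(\sum_{i=1}^d\xi_i\sgn(s_i)|s_i|^{1/\alpha}\Bigr)_+^{\alpha},
\qquad
\Psi^*\gxi:=\int\gxi\,\dm\Psi^*.
\]
The relation $\Psi^*\ordG\Phi^*$ means that $\Psi^*\gxi\le\Phi^*\gxi$ for all $\xi\in\Sigma^d$.
\end{definition}

The criterion rests on the following limit.

\begin{proposition}\label{prop:tail}
Let $X$ be multivariate regularly varying with tail index $\alpha$ and balanced tails. Then all $v_i$ are positive and, for every $\xi\in\R^d$,
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}\frac{\Prob\{\xi\tr X>t\}}{\Fb_X(t)}
=\lim_{t\to\infty}\frac{\Prob\{\xi\tr X\ge t\}}{\Fb_X(t)}
=\Psi_X^*\gxi.
\end{equation}
\end{proposition}

\begin{proof}
Let $f(x)=\xi\tr x$ or $f(x)=|x_i|$. Since $\nu\{f>c\}=c^{-\alpha}\nu\{f>1\}$ is finite and continuous in $c>0$, we have $\nu\{f=1\}=0$. Thus \eqref{eq:port} applies to $\{f>1\}$ and $\{f\ge1\}$. For large $t$ let $n=n(t)$ be the last index with $a_n\le t$. Then $n(t)\to\infty$ and
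\[
\Prob\{f(X)>a_{n+1}\}\le\Prob\{f(X)>t\}\le\Prob\{f(X)\ge t\}\le\Prob\{f(X)\ge a_n\},
\]
so that
\begin{equation}\label{eq:cont}
\lim_{t\to\infty}n(t)\Prob\{f(X)>t\}=\lim_{t\to\infty}n(t)\Prob\{f(X)\ge t\}=\nu\{f>1\}.
\end{equation}
For $f(x)=|x_i|$ the limit is $v_i$. As the tails are balanced, the $v_i$ have a common value $v$, and $v>0$ because otherwise \eqref{eq:scale} would force $\nu=0$. Now
\[
\xi\tr T(s/u)>1\quad\Longleftrightarrow\quad u<v\,\gxi(s).
\]
By \eqref{eq:image}, $\nu\{\xi\tr x>1\}$ is therefore the measure of the region under the graph of $v\,\gxi$, which is $v\,\Psi_X^*\gxi$. Divide \eqref{eq:cont} for $f(x)=\xi\tr x$ by $n(t)\Fb_X(t)\to v$.
\end{proof}

We say that $Y$ has \emph{non-degenerate portfolios} if $\Psi_Y^*\gxi>0$ for all $\xi\in\Sigma^d$. The next result is Theorem~3.6 of \citet{MR:order}, with the correction described in the introduction.

\begin{theorem}\label{thm:main}
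Let $X$ and $Y$ be multivariate regularly varying in $\R^d$, both with tail index $\alpha>0$ and balanced tails.
\begin{enumerate}[(a)]
\item Suppose that $|X^{(1)}|\apl|Y^{(1)}|$ and $\Psi_X^*\ordG\Psi_Y^*$. Then $\xi\tr X\apl\xi\tr Y$ for every $\xi\in\Sigma^d$ with $\Psi_Y^*\gxi>0$. In particular, $X\apl Y$ if $Y$ has non-degenerate portfolios.
\item Suppose that $|X^{(1)}|\apl|Y^{(1)}|$ and $|Y^{(1)}|\apl|X^{(1)}|$. Then $X\apl Y$ implies $\Psi_X^*\ordG\Psi_Y^*$. The two relations are equivalent if $Y$ has non-degenerate portfolios.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:cont}, strict and non-strict marginal tails are equivalent. The marginal assumptions thus say that $\limsup\Fb_X/\Fb_Y\le1$ in (a) and that $\Fb_X\sim\Fb_Y$ in (b). Fix $\xi$ and put $a:=\Psi_X^*\gxi$, $b:=\Psi_Y^*\gxi$. By \eqref{eq:tail}, the quotient in \eqref{eq:apl} is
\[
\frac{a+o(1)}{b+o(1)}\cdot\frac{\Fb_X(t)}{\Fb_Y(t)}.
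\]
If $a\le b$ and $b>0$, its upper limit is at most $1$, which proves (a). If $a>b$ in the setting of (b), it tends to $a/b\in(1,\infty]$, so $X\apl Y$ fails. Together with (a), this proves (b).
\end{proof}

\begin{remark}\label{rem:main}
\begin{enumerate}[(a)]
\item In the coordinates \eqref{eq:image}, the set $\{|x_i|>1\}$ of measure $v_i$ is $\{u<v_i|s_i|\}$. Hence every canonical spectral measure satisfies
\begin{equation}\label{eq:moment}
\int|s_i|\,\dm\Psi^*(s)=1,\qquad i=1,\dots,d.
\end{equation}
If $Y$ takes values in $\R_+^d$, then $\Psi_Y^*$ is concentrated on $\Sigma^d$, where $\gxi(s)\ge\xi_i^\alpha s_i$. Thus $\Psi_Y^*\gxi\ge\max_i\xi_i^\alpha>0$, and non-degeneracy is automatic.
\item For a portfolio with $\Psi_Y^*\gxi=0$, the assumptions of Theorem~\ref{thm:main}(a) still give, by \eqref{eq:tail}, that both portfolio tails are $o(\Fb_Y(t))$. Section~\ref{sec:5} shows that they do not control the quotient of these tails.
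\end{enumerate}
\end{remark}

The identity \eqref{eq:moment} also yields the best and worst cases found by \citet[Theorem~3.7]{MR:order}. The first inequality in the proof is theirs. The second replaces their appeal to the convexity of the extreme risk index; see \citet{ME} for a related use of elementary inequalities for $\alpha$-th powers.

\begin{corollary}
Let $\Psi_0^*:=\sum_i\delta_{e_i}$, where $e_i$ are the unit vectors, and $\Psi_1^*:=d\,\delta_{(1/d,\dots,1/d)}$. Every canonical spectral measure $\Psi^*$ on $\Sigma^d$ satisfies $\Psi_0^*\ordG\Psi^*\ordG\Psi_1^*$ for $\alpha\ge1$, and the reverse relations for $0<\alpha\le1$.
\end{corollary}

\begin{proof}
For $\alpha\ge1$ the function $y\mapsto y^\alpha$ is superadditive and convex on $\R_+$. Hence
\[
\sum_i\xi_i^\alpha s_i\le\gxi(s)\le\sum_i\xi_is_i,\qquad \xi,s\in\Sigma^d.
\]
By \eqref{eq:moment}, the bounds integrate to $\sum_i\xi_i^\alpha=\Psi_0^*\gxi$ and $1=\Psi_1^*\gxi$. For $\alpha\le1$ both inequalities are reversed.
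\end{proof}

\section{Relations to convex orders}\label{sec:4}

Integrating \eqref{eq:tail} gives sufficient conditions for $\ordG$ in terms of expectations. The following result contains Theorem~4.1 of \citet{MR:order}, which builds on \citet{ENW}. There the marginal assumptions are $\limsup\Fb_X/\Fb_Y=1$ in (a) and $\Fb_X\sim\Fb_Y$ in (b), and the two parts have different proofs. Non-degeneracy is not needed.

\begin{theorem}\label{thm:convex}
Let $X$ and $Y$ be multivariate regularly varying in $\R^d$, both with tail index $\alpha\ne1$ and balanced tails.
\begin{enumerate}[(a)]
\item Let $\alpha>1$ and $\limsup_{t\to\infty}\Fb_X(t)/\Fb_Y(t)\ge1$. If
\[
\E(\xi\tr X-u)_+\le\E(\xi\tr Y-u)_+
\]
for each $\xi\in\Sigma^d$ and all large $u$, then $\Psi_X^*\ordG\Psi_Y^*$.
\item Let $\alpha<1$ and $\limsup_{t\to\infty}\Fb_Y(t)/\Fb_X(t)\ge1$. If
\[
\E[(\xi\tr Y)_+\wedge u]\le\E[(\xi\tr X)_+\wedge u]
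\]
for each $\xi\in\Sigma^d$ and all large $u$, then $\Psi_Y^*\ordG\Psi_X^*$.
\end{enumerate}
\end{theorem}

Before the proof we record what Theorem~\ref{thm:main}(a) adds to this.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:convex}(a), $X\apl Y$ holds if $\limsup\Fb_X/\Fb_Y=1$ and $Y$ has non-degenerate portfolios. Under those of Theorem~\ref{thm:convex}(b), the same is true with $X$ and $Y$ interchanged.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $I_u:=(u,\infty)$ for $\alpha>1$ and $I_u:=(0,u)$ for $\alpha<1$. After interchanging $X$ and $Y$ in (b), both parts assume that $\limsup\Fb_X/\Fb_Y\ge1$ and
\begin{equation}\label{eq:hyp}
\int_{I_u}\Prob\{\xi\tr X>t\}\,\dm t\le\int_{I_u}\Prob\{\xi\tr Y>t\}\,\dm t
\end{equation}
for large $u$. Both claim that $a:=\Psi_X^*\gxi$ is at most $b:=\Psi_Y^*\gxi$.

Let $\Fb$ be $\Fb_X$ or $\Fb_Y$, and $J(u):=\int_{I_u}\Fb$. Adding \eqref{eq:tail} for the vectors $\pm e_1/c$ and using \eqref{eq:moment} gives $\Fb(ct)/\Fb(t)\to c^{-\alpha}$ for $c>0$. By the ratio test over the intervals $(2^k,2^{k+1})$, the integral $\int_0^\infty\Fb$ is finite for $\alpha>1$ and infinite for $\alpha<1$. In either case, for bounded measurable $h$ and $\ell\in\R$,
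\begin{equation}\label{eq:rule}
\frac{h(t)}{\Fb(t)}\to\ell\quad\Longrightarrow\quad\frac1{J(u)}\int_{I_u}h\to\ell.
\end{equation}
Indeed, $|h-\ell\Fb|\le\varepsilon\Fb$ beyond some $t_0$, and $I_u\cap(0,t_0]$ either is empty for large $u$ or contributes $O(1)=o(J(u))$.

The choice $h(t)=2\Fb(2t)$ gives $J(2u)/J(u)\to2^{1-\alpha}$. Hence, by bounded convergence,
\[
|2^{1-\alpha}-1|\,J(u)\sim|J(2u)-J(u)|=u\int_1^2\Fb(uc)\,\dm c\sim u\Fb(u)\int_1^2c^{-\alpha}\,\dm c.
\]
This is Karamata's relation $J(u)\sim u\Fb(u)/|\alpha-1|$. Applying \eqref{eq:rule} and \eqref{eq:tail} to each side of \eqref{eq:hyp}, we now obtain
\[
(a+o(1))\,\Fb_X(u)\le(b+o(1))\,\Fb_Y(u).
\]
If $a>b$, this gives $\limsup\Fb_X/\Fb_Y\le b/a<1$, contrary to the assumption.
\end{proof}

\begin{remark}
If $\Fb_X\sim\Fb_Y$, the last paragraph of the proof can be skipped: dividing \eqref{eq:hyp} by $\int_{I_u}\Fb_X$ and applying \eqref{eq:rule} gives $a\le b$ at once. For equivalent margins the theorem therefore also holds at $\alpha=1$, in the form (a) if $\E|X^{(1)}|<\infty$ and in the form (b) otherwise.
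\end{remark}

\section{Examples with degenerate portfolios}\label{sec:5}

It remains to justify the non-degeneracy condition in Theorem~\ref{thm:main}. The example below mixes a Pareto and an exponential law. A similar mixture is used by \citet[Example~2.1]{CP} to produce a light tail on a null set of the exponent measure.

\begin{example}
Let $Z$ be symmetric with $\Prob\{|Z|>t\}=t^{-\alpha}$ for $t\ge1$, and let $V$ be standard exponential. Toss an independent fair coin. On heads put $X=Y=(Z,-Z)$. On tails put $X=(2V,2V)$ and $Y=(V,V)$.

With $a_n=n^{1/\alpha}$ the exponential parts vanish in the vague limit, so $\Psi_X^*=\Psi_Y^*$. Every component of $X$ and $Y$ has upper and lower tail equivalent to $t^{-\alpha}/4$. Thus the tails are balanced and both marginal orderings hold. Nevertheless, for $\xi=(1/2,1/2)$ and $t>0$,
\[
\frac{\Prob\{\xi\tr X>t\}}{\Prob\{\xi\tr Y\ge t\}}=e^{t/2},
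\]
and $X\apl Y$ fails.
\end{example}

The same failure occurs for every $Y$ with a degenerate portfolio.

\begin{proposition}
Let $Y$ be multivariate regularly varying with tail index $\alpha$ and balanced tails, and let $\Psi_Y^*\gxi=0$ for some $\xi\in\Sigma^d$. Then there is a multivariate regularly varying $X$ with tail index $\alpha$, balanced tails, $\Fb_X\sim\Fb_Y$ and $\Psi_X^*=\Psi_Y^*$, for which $X\apl Y$ fails.
\end{proposition}

\begin{proof}
By \eqref{eq:tail}, the positive function $q(t):=\Prob\{\xi\tr Y>t\}+\Fb_Y(t)^2$ is $o(\Fb_Y(t))$. Hence $h:=(q\Fb_Y)^{1/2}$ satisfies $q=o(h)$ and $h=o(\Fb_Y)$. Since $h$ is right-continuous and decreases to $0$, we can choose $W\ge0$, independent of $Y$, with $\Prob\{W>t\}=h(t)\wedge1$ for $t\ge0$. Put $X:=Y+3W(1,\dots,1)$. Then
\[
\Prob\{\xi\tr X>2t\}\ge\Prob\{W>t\}\,\Prob\{\xi\tr Y>-t\}\sim h(t),
\]
whereas $\Prob\{\xi\tr Y\ge2t\}\le q(t)=o(h(t))$. So $X\apl Y$ fails.

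Let $a_n$ and $\nu$ belong to $Y$. For every $c>0$ the sequence $n\Fb_Y(ca_n)$ is bounded, so $n\Prob\{W>ca_n\}\to0$. Let $\varphi$ be continuous with compact support in $[-\infty,\infty]^d\setminus\{0\}$. As a function on $\R^d$, it vanishes on some set $\{\|x\|_\infty\le2\delta\}$ with $\delta>0$, and it is uniformly continuous, with modulus $\omega$ for $\|\cdot\|_\infty$. For $0<\varepsilon<\delta$,
\begin{multline*}
n\,\E|\varphi(X/a_n)-\varphi(Y/a_n)|\\
\le\omega(\varepsilon)\,n\Prob\{\|Y\|_\infty>\delta a_n\}+2\sup|\varphi|\;n\Prob\{3W>\varepsilon a_n\}.
\end{multline*}
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ shows that $X$ is multivariate regularly varying with the same $a_n$ and $\nu$. In particular, $\Psi_X^*=\Psi_Y^*$. Finally, \eqref{eq:cont} was derived without balanced tails, and it gives $\Prob\{|X^{(i)}|>t\}\sim\Fb_Y(t)$ for all $i$.
\end{proof}

\end{document}
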